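# ON THE NUMBER OF EXPECTED PRICES NEEDED TO SOLVE TWO-STAGE LINEAR PROGRAMS UNDER UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We consider the problem of minimizing, over the cube $K=[0,1]^n$, the function

$$F(x)=c'x+E\psi(b-Ax),\qquad \psi(r)=\min\{f'y: By=r,\ y\ge 0\}.\tag{1}$$

Here $A,B,c,f$ are given and only the $m$-dimensional vector $b$ is random. It takes finitely many values, called scenarios. In our programs $\psi$ is finite everywhere, so there are no induced constraints.

Let $\pi(b,x)$ be an optimal dual vector for the second stage. Dantzig and Madansky [4] showed that the pair

$$E\pi(b,x),\qquad E\pi'(b,x)b\tag{2}$$

determines a supporting plane to $F$ at $x$. An iteration of their decomposition procedure or of their cutting plane procedure consults the distribution only through (2). So does an iteration of the later L-shaped method [10]. They end by contrasting the usefulness of the expected prices with that of $Eb$, and by proposing to estimate (2) from samples. We ask how many pairs (2) the best possible procedure needs, even when they are supplied exactly.

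Call (2) the *report* at $x$. By duality it is equivalent to the pair $E\pi(b,x)$, $E\psi(b-Ax)$. A *procedure* knows $A,B,c,f$ and $Eb$. It obtains reports at adaptively chosen trial points anywhere in $\mathbb R^n$, and returns a point of $K$. It may randomize and may compute without limit.

Let $Q(\varepsilon)$ be the least number of reports with which some procedure returns an $\varepsilon$-optimal point with probability greater than $1/2$, whatever the distribution. In [4] the choice among optimal dual vectors is arbitrary. For each of our programs we make it by a fixed least-index rule.

The method of centers of gravity [8], after $t$ evaluations of a convex function and a subgradient, has error at most $V(0.64)^{t/n}$, where $V$ is the variation of the function on $K$. Hence, with logarithms to base 2,

$$Q(\varepsilon)\le\lceil 1.6\,n\log(V/\varepsilon)\rceil .\tag{3}$$

This makes no use of the known matrices, and sometimes they help greatly. In the inventory example of [4], take $A=I$ and bounded costs. Then $F$ is separable, and bisection in all coordinates at once needs only $O(\log(n/\varepsilon))$ reports. (See [5] for much more general decomposable problems.) One might hope that, for any fixed matrices, the factor $n$ ceases to multiply $\log(1/\varepsilon)$ as $\varepsilon\to0$.

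We show that it does not. For each $n\ge16$ we give two explicit programs, neither of which depends on $\varepsilon$.

* The first has $A=I$, and $B$ has $n+1$ columns, the fewest with which the second stage can always be feasible. It needs $\Omega(n\log(1/\varepsilon)/\log n)$ reports for all $\varepsilon\le n^{-17}$ (theorem 1).
* The second has $O(n\log n)$ rows and columns. For it $Q(\varepsilon)=\Theta(n\log(1/\varepsilon))$ for all $\varepsilon\le n^{-11}$ (theorem 2).

The closest earlier result is the bound $\Omega(n\log(1/\varepsilon))$ for general convex functions. It is due to Nemirovski and Yudin [8], and for randomized methods to Braun, Guzmán and Pokutta [2]. Their functions can be written as second-stage costs of one scenario, but this takes about $n\log(1/\varepsilon)$ rows, and so a new program for each accuracy. With fixed matrices the finer detail must be carried by further scenarios. The difficulty is that a maximum hides its smaller terms and an expectation does not: every scenario, however improbable, enters every report.

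Other known lower bounds concern the cost of computing the expectation [6], Dantzig–Wolfe methods for packing and covering programs of growing size [7], and submodular minimization, where $\Omega(n)$ subgradients are needed [3]. We know of none that grows nearly as the product of $n$ and $\log(1/\varepsilon)$ for one fixed two-stage program.

Throughout, $\|\cdot\|$ is the maximum norm, $e_i$ is a unit vector, and $\mathbf 1$ is the vector of ones.

## 2. Conditions for a lower bound

Let the distribution of $b$ depend on independent random parameters $\theta_1,\dots,\theta_J$, in such a way that $Eb$ does not. For each $k$ let $D_k\subset\mathbb R^n$ be a set determined by $\theta_1,\dots,\theta_k$. Let $T$ be a positive integer. We shall use three conditions.

**(A)** If $x\notin D_k$, the report at $x$ is determined by $x$ and $\theta_1,\dots,\theta_k$.

**(B)** For any fixed $\theta_1,\dots,\theta_{k-1}$ and any deterministic procedure, the probability that one of its first $T$ trial points lies in $D_k$ is at most $1/4$.

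**(C)** Every $\varepsilon$-optimal point lies in all the $D_k$.

LEMMA 1. *If* (A), (B) *and* (C) *hold for $k=1,\dots,J$, then $Q(\varepsilon)>JT/2$.*

PROOF. Take a procedure using $N\le JT/2$ reports, and fix its random choices. Let $x^1,\dots,x^N$ be its trial points, and let $x^t$ be its output for all $t>N$. Put $t_0=1$, and let $t_k$ be the first $t\ge t_{k-1}$ with $x^t\in D_k$, or $\infty$ if there is none.

For $t_{k-1}\le t<t_k$, condition (A) applies to $x^t$. By induction, the run up to the choice of $x^{t_k}$ is determined by $\theta_1,\dots,\theta_k$. So, given $\theta_1,\dots,\theta_{k-1}$ with $t_{k-1}<\infty$, the continuation starting at $x^{t_{k-1}}$ is a fixed deterministic procedure.

Call stage $k$ *short* if $t_{k-1}<\infty$ and $t_k-t_{k-1}<T$. By (B), the expected number of short stages is at most $J/4$. If the output is $\varepsilon$-optimal, then $t_J\le N+1$ by (C), and at least $J/2$ stages are short. By Markov's inequality this has probability at most $1/2$.

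Averaging over the random choices of the procedure, we find parameter values for which it succeeds with probability at most $1/2$. ∎

## 3. The smallest complete recourse

We first study the program

$$x+y_0\mathbf 1-y=b,\qquad y_0\ge0,\quad y\ge0,\qquad \frac{\mathbf 1'x}{n+1}+Ey_0=\min.\tag{4}$$

One stocks $n$ items, and shortages are met by buying kits that contain one of each.

Give every vector $r\in\mathbb R^n$ an additional coordinate $r_0=0$. Then $\psi(r)=\max_{0\le\ell\le n}r_\ell$. The least $\ell$ attaining the maximum is the *label* of $r$. We take the price vector $e_\ell$ for a label $\ell\ge1$, and $0$ for the label $0$. The *lead* of $r$ is its largest coordinate minus its second largest. It is at most $2\|r\|$, and a perturbation of norm less than half the lead does not change the label.

With $c=\mathbf 1/(n+1)$ and $H(r)=\psi(r)-c'r$, we have

$$F(x)=c'Eb+EH(b-x),\qquad H(r)\ge\frac{\|r\|}{n+1},\tag{5}$$

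since $H(r)$ is the maximum of $r_0,\dots,r_n$ minus their average.

Put $d_0=-\mathbf 1$ and $d_\ell=e_\ell$ for $\ell\ge1$. These vectors sum to zero. Adding $d_\ell$ raises coordinate $\ell$ by one relative to all the others.

We now describe the *refinement* of an atom of mass $p$ at $z$, on the scale $w$. Let

$$\gamma=w/n^3,\qquad M=n^3,\qquad v=(1,2,\dots,n)'\,w/n^8,\qquad \hat w=w/n^9 .$$

Define masses $\hat p,q,\mu$ by

$$q=2M\hat p,\qquad \mu=(n+2)q+\hat p,\qquad p=(n+2)\mu .$$

For $n\ge16$ this gives $\hat p\ge p/n^6$. The parameter is $\theta=(\delta,j,\tau)$. Its components are independent and uniform on $[-w/10,w/10]^n$, $\{1,\dots,n\}$ and $\{-M,\dots,M\}$ respectively.

First replace the atom by the following *preliminary measure*, which involves only $\delta$.

| Atoms | Position | Mass of each |
|---|---|---|
| anchors, $1\le\ell\le n$ | $z+wd_\ell$ | $\mu$ |
| one counterweight | $z+wd_0-\delta$ | $\mu$ |
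| reserves $(\ell,g)$, $0\le\ell,g\le n$ | $z+\delta+2\gamma d_\ell+\gamma d_g$ | $q/(n+1)$ |
| candidates $s=-M,\dots,M$ | $z+\delta+sv$ | $\hat p$ |

Then subtract $2\gamma e_j$ from all reserves $(j,g)$, and add $2\gamma e_j$ to all candidates except $s=\tau$. The result is the *refined measure*. The unmoved candidate, at $\hat z=z+\delta+\tau v$, is *active*, and all other atoms are *settled*.

The purpose of the last step is to make $\hat z$ optimal by a change in one coordinate, which a procedure must search for. Let $X$ be the closed cube of radius $2w$ about $z$, and $\hat X$ that of radius $2\hat w$ about $\hat z$.

LEMMA 2. *Both measures have mass $p$ and mean $z$, and are supported in $X$. Also $\hat X\subset X$. The total contribution of the settled atoms to $EH(b-x)$ is constant on $\hat X$.*

PROOF. The reserves and candidates together have mass $(n+1)q+(2M+1)\hat p=\mu$ and mean $z+\delta$. The counterweight cancels this $\delta$. The last step moves two masses $q$ by opposite vectors, so it preserves the mean.

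We have $\|sv\|\le\gamma/16$. Hence in both measures the reserves and candidates are within $3\gamma$ of $z+\delta$, and the points of $\hat X$ are within $\gamma/8$ of $z+\delta$. The inclusions follow.

For $x\in\hat X$ the labels of $b-x$ are as follows.

* An anchor or the counterweight has $b-x=wd_\ell$ up to an error of norm less than $w/2$. Its label is $\ell$.
* A reserve has $b-x=2\gamma d_\ell+\gamma d_g$ if $\ell\ne j$, and $b-x=\gamma d_g$ if $\ell=j$, up to an error of norm at most $\gamma/8$. Its label is $\ell$ in the first case and $g$ in the second.
* A settled candidate has $b-x=2\gamma d_j$ up to an error of norm less than $\gamma/4$. Its label is $j$.

Every label therefore receives the same settled mass, $\mu+q+q/(n+1)$. The average price of the settled atoms is $c$, so their contribution has gradient zero. ∎

Start with mass $p_1=1$ at $z_1=\mathbf 1/2$, with $w_1=1/4$. For $k=1,\dots,J$, refine the active atom, which has mass $p_k$ and position $z_k$, on the scale $w_k$. Use an independent parameter $\theta_k=(\delta_k,j_k,\tau_k)$, and put $(p_{k+1},z_{k+1},w_{k+1})=(\hat p,\hat z,\hat w)$. This defines the distribution of $b$ and cubes $K=X_1\supset\dots\supset X_{J+1}$. Always $Eb=\mathbf 1/2$.

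Let $P_k$ be the distribution obtained by stopping at the preliminary measure of step $k$. It depends only on $\theta_1,\dots,\theta_{k-1}$ and $\delta_k$.

Say that $x$ *exposes* $j$ at step $k$ if

$$r_j-\max_{\ell\ne j}r_\ell\ \ge\ -6\gamma_k,\qquad \gamma_k=w_k/n^3,\tag{6}$$

for at least one of the two vectors

$$r=z_k+\delta_k-x,\qquad r=z_k+w_kd_0-\delta_k-x.\tag{7}$$

Let $D_k$ consist of the points that expose $j_k$, together with the points $x$ for which $z_{k+1}-x$ has lead at most $4w_{k+1}$.

The next proof compares the true run with runs on altered reports. This is a standard device in randomized lower bounds (see, for example, [11]).

LEMMA 3. *Outside $D_k$ the report equals that of $P_k$. Thus* (A) *holds. Condition* (B) *holds with $T=\lfloor n/16\rfloor$.*

PROOF. Let $x\notin D_k$. The atoms descended from $z_{k+1}$ lie within $2w_{k+1}$ of it, so they all have its label at $x$. By lemma 2 they have mass $p_{k+1}$ and mean $z_{k+1}$. Merging them back into one atom therefore leaves the report unchanged. Since $j_k$ is not exposed, coordinate $j_k$ is not maximal for any reserve or candidate, either before or after the last step of the refinement. Undoing that step also leaves the report unchanged. This proves the first assertion.

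Fix $\theta_1,\dots,\theta_{k-1}$ and a deterministic procedure. Run it for $T$ trial points on the reports of $P_k$, and call this the preliminary run. It agrees with the true run up to and including the first point in $D_k$. So it suffices to bound the probability that the preliminary run meets $D_k$. This run does not depend on $j_k$ or $\tau_k$.

Consider first the condition on the lead. Fix $\delta_k$, a trial point $x$, and two coordinates among $0,\dots,n$. The difference of these coordinates of $z_k+\delta_k+\tau v-x$ is affine in $\tau$, with slope of absolute value at least $nw_{k+1}>8w_{k+1}$. It lies in $[-4w_{k+1},4w_{k+1}]$ for at most one integer $\tau$. There are at most $n^2$ pairs of coordinates. A small lead thus occurs in the run with probability at most $Tn^2/(2M)\le1/32$.

Next fix $j$ and all coordinates of $\delta_k$ except the $j$th. Make a third run, on the reports of $P_k$ computed with coordinate $j$ omitted from the maximum for the counterweight, reserves and candidates of step $k$. This run does not depend on $\delta_{kj}$. It agrees with the preliminary run up to and including the first point that exposes $j$.

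At each point of the third run, and for each vector (7), the left side of (6) is $\pm\delta_{kj}$ plus a constant. The probability that one of these $2T$ numbers lies in $[-6\gamma_k,0]$ is at most

$$2T\cdot\frac{6\gamma_k}{w_k/5}=\frac{60T}{n^3}\le\frac1{32}.$$

Outside this event, if the preliminary run exposes $j$, then $j$ is the label of one of the $2T$ vectors (7) belonging to that run. For each $\delta_k$ at most $2T$ indices are such labels, and $j_k$ is independent of $\delta_k$. Hence $j_k$ is exposed with probability at most $2T/n+1/32$.

The total is at most $1/32+1/8+1/32<1/4$. ∎

THEOREM 1. *Let $n\ge16$ and $0<\varepsilon\le n^{-17}$. For the program* (4), *with the prices specified above,*

$$\frac{n\log(1/\varepsilon)}{2176\,\log n}\ \le\ Q(\varepsilon)\ \le\ 2n\log(1/\varepsilon).$$

*The lower bound holds already for distributions on $[0,1]^n$ with mean $\mathbf 1/2$ and $O(n^3\log(1/\varepsilon))$ scenarios.*

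PROOF. Take $J=\lfloor\log(1/\varepsilon)/(17\log n)\rfloor\ge1$. By lemma 2, on $X_{J+1}$ we have

$$F(x)=\text{constant}+p_{J+1}H(z_{J+1}-x).$$

By (5) and convexity, $z_{J+1}$ is the unique minimizer of $F$ on $\mathbb R^n$. On the boundary of $X_{J+1}$ the function exceeds its minimum by at least

$$\frac{2p_{J+1}w_{J+1}}{n+1}\ge\frac{n^{-15J}}{2(n+1)}>n^{-17J}\ge\varepsilon .$$

By convexity, every $\varepsilon$-optimal point lies in $X_{J+1}$. For $x\in X_{k+1}$ the lead of $z_{k+1}-x$ is at most $4w_{k+1}$, so $X_{k+1}\subset D_k$. This gives (C).

Lemmas 1 and 3 now give the lower bound, since $J\ge\log(1/\varepsilon)/(34\log n)$ and $T\ge n/32$. Each refinement adds $O(n^3)$ atoms. The upper bound is (3) with $V\le2$. ∎

## 4. A program attaining the upper bound

Each step above costs a procedure about $n$ reports and reduces the scale by a power of $n$. To remove the factor $\log n$ we make each step cost about $n\log n$ reports.

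Within one step we use a function of Nemirovski–Yudin type [8] of depth about $\log n$, and analyze it by the string guessing argument of [2]. The new part is the joining of the steps. Outside a small cube each such function is covered by a separable one, and a separable function can be hidden among other scenarios because only marginal distributions affect its reports.

Let $L=\lceil\log_4n\rceil$ and $R=4^L$, so that $16\le n\le R<4n$. Put $\alpha_l=4^{-l}$ for $1\le l\le L$, and $\alpha_{L+1}=R^{-3}$. Take $c=0$, and let the second stage be

$$\begin{aligned}
y_0-\textstyle\sum_{i=1}^ny_i&\ge b_0,\\
sx_i+y_i&\ge b_{is},\\
s\alpha_lx_i+y_0&\ge b_{ils},\\
y\ge0,\qquad y_0&=\min,
\end{aligned}\tag{8}$$

where $1\le i\le n$, $1\le l\le L+1$ and $s=\pm1$. With slack variables this has the form (1). There are $1+2n(L+2)$ rows, and $B$ has entries $0,\pm1$. Its value is

$$\psi(r)=\max\Big\{r_0+\sum_i\max(r_{i,+1},r_{i,-1},0),\ \ \max_{i,l,s}r_{ils},\ \ 0\Big\},\tag{9}$$

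where $r_0$ now belongs to the first row of (8). In each maximum select the first largest term, ordering the triples $(i,l,s)$ lexicographically. The coefficients of the selected linear form are an optimal dual vector, which we take as $\pi$.

The *plain scenario* with center $\zeta$ and width $w$ has $b_0=0$, $b_{is}=s\zeta_i-w/2$ and $b_{ils}=-1$. We use it only when all the intervals $[\zeta_i-w/2,\zeta_i+w/2]$ lie in $[0,1]$. The first term of (9) is then

$$\sum_i\big(|x_i-\zeta_i|-w/2\big)^+.\tag{10}$$

This is at least $(|x_i|-1)^+$, which exceeds $|x_i|/4-1$. So a row with $b_{ils}\le-1$ is never selected. In a plain scenario the cost is therefore (10), $\pi_0=1$, all $\pi_{ils}$ vanish, and $\pi_{is}$ depends only on $x_i,\zeta_i,w$.

Put $w_k=\tfrac12(8R)^{1-k}$, and define a tree of real numbers, called *sites*. The only site of level 1 is $1/2$. A site $\zeta$ of level $k$ has the $2^L$ children

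$$\zeta+w_k\sum_{l\le L}\sigma_l\alpha_l,\qquad \sigma\in\{\pm1\}^L .$$

Attach to a site $\zeta$ of level $k$ the interval $[\zeta-w_k,\zeta+w_k]$. Its children are within $w_k/3$ of it and at least $4w_k/(3R)$ apart. Their intervals are therefore disjoint and lie in the middle half of its own.

Let $\theta_k=(\sigma_{il})$ be an $n\times L$ array of independent fair signs. Suppressing $k$, write

$$a_{il}=\sum_{t=1}^l\sigma_{it}\alpha_t,\qquad a_{i0}=0.$$

Define $z_1=\mathbf 1/2$ and $z_{k+1,i}=z_{ki}+w_ka_{iL}$. In this section $X_k$ is the closed cube of radius $w_k$ about $z_k$. Choose weights satisfying

$$\lambda_{k+1}=R^{-5}\lambda_k,\qquad \Lambda_k=\sum_{t=k}^{J+1}2^{L(t-k)}\lambda_t,\qquad \Lambda_1=1.$$

Then $\Lambda_k\le2\lambda_k$, and so $\lambda_1\ge1/2$. The distribution is built in three stages.

*First*, for each $k\le J+1$ take $2^{L(k-1)}$ plain scenarios of width $w_k$, each of mass $\lambda_k$. Choose their centers, as a function of $z_k$, so that $z_k$ is one of them and every site of level $k$ occurs once in each coordinate. The total contribution of these scenarios to any report is then independent of all the parameters. Let $S_k(x)$ be the cost of the one with center $z_k$.

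*Second*, for each $k\le J$ modify the scenario with center $z_k$. Write $u=(x-z_k)/w_k$. For all $i$ and all $l\le L$, choose $b_{il\sigma_{il}}$ so that

$$r_{il\sigma_{il}}=w_kh_{il},\qquad h_{il}=\alpha_l\big[\alpha_l/2-\sigma_{il}(u_i-a_{i,l-1})\big].\tag{11}$$

Then split this scenario into $2n$ *special scenarios* $(i,s)$, of masses $\lambda_k(1+s\kappa_i)/(2n)$. In the scenario $(i,s)$ change one further entry, so that

$$r_{i,L+1,s}=w_k\varphi_{is},\qquad \varphi_{is}=R^{-3}\big[2-s(u_i-a_{iL})\big].\tag{12}$$

Here

$$\kappa_i=nR^3\nu_i\Lambda_{k+1}/\lambda_k,\tag{13}$$

where $\nu_i$ is the number of children of $z_{ki}$ to the left of $z_{k+1,i}$ minus the number to its right. Since $|\nu_i|<\sqrt R$, we have $|\kappa_i|\le2/\sqrt R<1$. All the entries $b_{ils}$ lie in $[-1,1]$. Let $G_k(x)$ be the weighted average cost of the special scenarios of level $k$.

*Third*, let $\bar b_{ils}$ be the means under the distribution constructed so far. Mix that distribution, with equal weights, with one more scenario. This is plain with center $\mathbf 1/2$ and width 1, except that $b_{ils}=-2-\bar b_{ils}\le-1$. Its cost vanishes on $K$, and its contribution to reports is independent of the parameters. Now $Eb_{ils}=-1$, and the means of $b_0$ and $b_{is}$ were already fixed. So $Eb$ is independent of the parameters.

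Finally let

$$D_k=\{x\in X_k:\ \sigma_{il}(u_i-a_{i,l-1})>0\ \text{ for all } i \text{ and all } l\le L\}.$$

LEMMA 4. *The special scenarios of level $k$ have the following properties.*

(a) *Outside $X_k$ they have the same cost and prices as the plain scenario they replace.*

(b) *On $X_k\setminus D_k$ the term* (12) *is not selected.*

(c) *On $X_{k+1}$ the term* (12) *is selected. Also $X_{k+1}\subset D_k$.*

PROOF. If $\|u\|\ge1$, then $S_k/w_k\ge\|u\|/2$. On the other hand

$$h_{il}\le\tfrac14\big(\tfrac18+\tfrac13+\|u\|\big),\qquad \varphi_{is}\le R^{-3}\big(\tfrac73+\|u\|\big),$$

and both are less than $\|u\|/2$. This proves (a).

On $X_k\setminus D_k$ some $h_{il}$ is at least $\alpha_l^2/2\ge R^{-2}/2$. Every $\varphi_{is}$ is at most $\tfrac{10}3R^{-3}$, which is smaller. This proves (b).

On $X_{k+1}$ we have $|u_i-a_{iL}|\le1/(8R)$, so that

$$\sigma_{il}(u_i-a_{i,l-1})\ge\big(1-\tfrac13-\tfrac18\big)\alpha_l>\alpha_l/2 .$$

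Thus $x\in D_k$ and all $h_{il}<0$. Also $S_k=0$ and $\varphi_{is}>0$. This proves (c). ∎

The plain scenarios pull the optimum away from $z_{k+1}$. The numbers (13) were chosen to cancel this pull.

LEMMA 5. *If $\varepsilon\le n^{-11J}$, every $\varepsilon$-optimal point lies in $X_{J+1}$. Thus* (C) *holds.*

PROOF. For a site $\zeta$ of level $k$ put

$$W_{k,\zeta}(\xi)=\sum_{t=k}^{J+1}\lambda_t\sum_{\eta}\big(|\xi-\eta|-w_t/2\big)^+,$$

where $\eta$ runs over the descendants of $\zeta$ at level $t$, with $\eta=\zeta$ for $t=k$. This function has slope $-\Lambda_k$ to the left of the interval of $\zeta$, and slope $\Lambda_k$ to its right. Define

$$F_k(x)=\sum_iW_{k,z_{ki}}(x_i)+\sum_{t=k}^J\lambda_t\big[G_t(x)-S_t(x)\big].$$

Then $F=F_1/2$ on $K$, and $F_{J+1}=\lambda_{J+1}S_{J+1}$. Moreover

$$F_k-F_{k+1}=\lambda_kG_k+\sum_i\sum_\zeta W_{k+1,\zeta}(x_i),\tag{14}$$

where $\zeta$ runs over the children of $z_{ki}$ other than $z_{k+1,i}$.

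By lemma 4(c) and (13), the $i$th partial derivative of (14) on $X_{k+1}$ is

$$-\lambda_kR^{-3}\kappa_i/n+\nu_i\Lambda_{k+1}=0 .$$

Hence $F$ equals a constant plus $\lambda_{J+1}S_{J+1}/2$ on $X_{J+1}$. By convexity $z_{J+1}$ is optimal. On the boundary of $X_{J+1}$ the excess over the minimum is at least

$$\tfrac14\lambda_{J+1}w_{J+1}\ge\tfrac1{16}(8R^6)^{-J}>n^{-11J},$$

because $8R^6<2^{15}n^6\le n^{10}/2$. Convexity gives the first assertion, and lemma 4(c) gives (C). ∎

LEMMA 6. *Conditions* (A) *and* (B) *hold with $T=\lceil nL/4\rceil$.*

PROOF. A point outside $D_k$ is outside $X_t$ for all $t>k$. By lemma 4(a), the levels above $k$ contribute to its report exactly as their plain scenarios would, and so independently of the parameters. This gives (A).

Fix $\theta_1,\dots,\theta_{k-1}$ and a deterministic procedure. We follow it until its first trial point in $D_k$, or for $T$ trial points if that comes sooner. We uncover the signs $\sigma_{il}$ only as needed, in increasing order of $l$ for each $i$. By lemma 4(a), a trial point outside $X_k$ needs none.

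Let the trial point be in $X_k$. For each $i$ with signs still covered, let $l$ be its first covered position, and form the known number

$$\bar h_i=\alpha_l\big(\alpha_l/2+|u_i-a_{i,l-1}|\big).$$

Then $h_{il}\le\bar h_i$, and for $l<t\le L$,

$$h_{it}\le\tfrac14\alpha_l\big(\tfrac43\alpha_l+|u_i-a_{i,l-1}|\big)<\bar h_i.\tag{15}$$

Take the least $i$ with largest $\bar h_i$. Guess that $\sigma_{il}=+1$ if $u_i\ge a_{i,l-1}$, and that $\sigma_{il}=-1$ otherwise. Then uncover this sign. Repeat, updating $\bar h_i$, until a guess is wrong or no sign remains covered.

After a wrong guess we have $x\notin D_k$ and $h_{il}=\bar h_i$. By (15) and the choice of $i$, every term (11) whose sign is still covered is either smaller than this one, or equal to it and later in the order. No such term is selected, and by lemma 4(b) neither is (12). So the uncovered signs determine the report. If no sign remains covered and $x\notin D_k$, they determine it by (A).

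Each guess thus depends only on signs uncovered earlier, and is wrong with conditional probability $1/2$. At the end, guess any remaining signs arbitrarily. The total number $Z$ of wrong guesses is binomial with parameters $nL$ and $1/2$.

Every trial point produces at most one wrong guess. A trial point in $D_k$ produces none, and so uncovers all remaining signs. If one of the first $T$ points is in $D_k$, it follows that $Z\le T-1<nL/4$. By Chebyshev's inequality this has probability at most $4/(nL)\le1/4$. ∎

THEOREM 2. *Let $n\ge16$ and $0<\varepsilon\le n^{-11}$. For the program* (8), *with the prices specified above,*

$$\frac{n\log(1/\varepsilon)}{352}\ \le\ Q(\varepsilon)\ \le\ 2n\log(1/\varepsilon).$$

PROOF. Take $J=\lfloor\log(1/\varepsilon)/(11\log n)\rfloor\ge1$. Then $J\ge\log(1/\varepsilon)/(22\log n)$ and $T\ge(n\log n)/8$. Lemmas 1, 5 and 6 give the lower bound. By (9), the variation of $F$ on $K$ is at most $n$ for every distribution, so (3) gives the upper bound. ∎

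## 5. Discussion

In [4] the expected prices serve as a gradient of the expected cost. Theorem 2 shows that, in the worst case and at high accuracy, they are worth no more than a gradient. A procedure may know the matrices and the mean of $b$, and may see all $m$ expected prices exactly. It still gains at most a constant factor over a method that treats $F$ as an arbitrary convex function. The bound covers every rule for choosing trial points, including rules that stabilize the master program or discard cuts.

Theorem 1 also has a market interpretation. Regard a scenario as a type of buyer who wants at most one of $n$ goods and values good $i$ at $b_i$. Let each good be in supply $1/(n+1)$. At prices $x$ the report gives the aggregate demand and the buyers' total surplus. By linear programming duality, the equilibrium prices are the minimizers of $F$ over $x\ge0$.

In our examples the equilibrium is unique, and $F$ has Lipschitz constant at most 2. So, for $n\ge16$ and $\varepsilon\le n^{-17}$, locating the equilibrium within $\varepsilon/2$ takes $\Omega(n\log(1/\varepsilon)/\log n)$ observations of aggregate demand, when buyers break ties by least index. In this range the cutting plane approach to equilibrium prices, used by Paes Leme and Wong [9], cannot be improved by more than a factor $O(\log n)$ in the number of observations. We do not know whether that factor can be gained for (4).

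Our bounds do not apply to procedures that use the prices of individual scenarios, as the multicut method [1] does. They measure what is lost by passing to the expectations (2).
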